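\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ldc}{{\normalfont\textsc{LambdaDC}}\xspace}
\newcommand{\dc}{{\normalfont\textsc{DoubleCoverage}}\xspace}
\newcommand{\ftp}{\textnormal{\textsc{FtP}}\xspace}
\newcommand{\alg}{\textnormal{\textsc{Alg}}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}

\title{A Short Analysis of Double Coverage with Machine-Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the learning-augmented $k$-server problem on the line. Lindermayr, Megow and Simon (ITCS 2022) let a prediction set the speeds of the two servers moved by Double Coverage, and they determined the consistency and the robustness of the resulting algorithm. They prove the two bounds separately, and robustness takes several pages of identities and cases.

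We give a short, self-contained proof of their main theorem, with the same constants. We put a weight on each pair of servers and take the row sums of these weights as the matching coefficients of the potential function. One inequality between consecutive weights then pays for every move of the algorithm. Consistency and robustness are two instances of this fact.
\end{abstract}

\section{Introduction}

In the \emph{$k$-server problem on the line}, requests $r_1,\dots,r_n\in\mathbb{R}$ arrive one at a time. An online algorithm must bring one of its $k$ servers to each request before it sees the next, and it pays the total distance traveled. It is \emph{$\mu$-competitive} if its cost is always at most $\mu\cdot\opt+c$, where $\opt$ is the optimal offline cost and $c$ is determined by the initial configuration. The \dc algorithm of Chrobak et al.~\cite{CKPV} is $k$-competitive, which is optimal for deterministic algorithms~\cite{MMS}.

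A \emph{learning-augmented} algorithm also receives predictions of unknown quality. Its \emph{consistency} is its competitive ratio when they are perfect, and its \emph{robustness} is its ratio when they are arbitrary. Lindermayr, Megow and Simon~\cite{LMS} introduced a variant of \dc, called \ldc, that trades one against the other. It is \emph{memory-constrained} in the following sense. First, each move is determined by the current positions, request and prediction. Second, from any configuration and for any $k$ distinct points, some finite sequence of requests to these points, called a \emph{force}, leaves one server on each of them.

The algorithm takes three lines to state. In this note we give it a correspondingly short analysis.

\paragraph*{Further related work}
Better tradeoffs are available to algorithms that remember the past. Antoniadis et al.~\cite{ACEPS} obtain consistency $9$ and robustness $9k$ on the line by simulating two algorithms. Christianson, Shen and Wierman~\cite{CSW} obtain consistency $1+\varepsilon$ and robustness $O(k/\varepsilon)$ with randomization. Building on the proof of the $k$-server conjecture by Coester, Koutsoupias and Zbysi\'nski~\cite{CKZ}, Chen et al.~\cite{CLWX} recently achieved consistency $1$ and robustness $2k-1$ on every metric space. These algorithms maintain simulated solutions or work functions, so their guarantees do not imply the theorem below. Variants of \dc with unequal speeds were considered earlier, without predictions, for the infinite server problem~\cite{CKL}.

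\paragraph*{Our contribution}
We work in the model of~\cite{LMS}. Servers are numbered from left to right, and each request $r$ comes with a \emph{prediction} $p\in\{1,\dots,k\}$. The algorithm \ftp (follow the prediction) moves its $p$-th server to $r$ and then renumbers its servers from left to right. Writing \ftp also for its cost, the \emph{prediction error} is $\eta=\ftp-\opt$. We reprove the following result.

\begin{theorem}[{\cite[Theorem 1]{LMS}}]\label{thm:main}
For $\lambda\in[0,1]$ put
\[
\alpha(k)=\begin{cases}
1+2\lambda+\dots+2\lambda^{(k-1)/2} & \text{for odd } k,\\
1+2\lambda+\dots+2\lambda^{k/2-1}+\lambda^{k/2} & \text{for even } k,
\end{cases}
\qquad
\beta(k)=\sum_{m=0}^{k-1}\lambda^{-m},
\]
with $\beta(k)=\infty$ if $\lambda=0$. The algorithm \ldc for $k$ servers on the line is memory-constrained, and its competitive ratio is at most
\[
\min\Bigl\{\alpha(k)\Bigl(1+\frac{\eta}{\opt}\Bigr),\ \beta(k)\Bigr\}.
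\]
Thus it is $\alpha(k)$-consistent and, for $\lambda>0$, $\beta(k)$-robust.
\end{theorem}

The only earlier proof we know is that of Lindermayr et al., and our comparison refers to the arXiv version of~\cite{LMS}. Its robustness part defines server weights by alternating sums that depend on the parity of the index. It then needs three identities for a scaling parameter, an induction giving a second formula for the weights, bounds on the weights, and seven cases for the algorithm's move. Consistency has its own computation, split by the parity of $k$.

We replace both computations by Lemma~\ref{lem:move}. Our two potentials are, as functions and up to scaling, those of~\cite{LMS}, and the pair weights for consistency are taken from there. What is new is the common form in which we write the potentials, and the argument that this form allows. On the line, different pair weights can define the same function. For robustness we can therefore use plain powers of $1/\lambda$, and the server weights become their row sums. The proof then needs no auxiliary identities and no parity distinctions.

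We use no lemma of~\cite{LMS}. We also cover two points left implicit there: predictions that make one server of \ftp overtake another, and the existence of forces.

\section{Algorithm and Plan of the Analysis}\label{sec:plan}

\paragraph{The Algorithm \ldc}
Let $s_1\le\dots\le s_k$ denote the servers and their positions, and let $r$ be a request with prediction $p$. If $r$ is occupied by a server, nothing moves. If $r<s_1$ or $r>s_k$, then $s_1$ or $s_k$, respectively, moves to $r$. If $s_i<r<s_{i+1}$, then $s_i$ and $s_{i+1}$ approach $r$ until one of them arrives, with speeds $(1,\lambda)$ if $p\le i$ and $(\lambda,1)$ if $p>i$.

We call the one or two servers named by this rule \emph{active}. The rule preserves the order of the servers and is symmetric under reflection of the line. We write $\alg$ for its total cost.

\paragraph{Potential Function Analysis}
We use the standard method of interleaving moves~\cite{BE}. A reference algorithm with servers $x_1,\dots,x_k$ and the same initial configuration serves each request first, and \ldc serves it second. Let $\Phi\ge0$ be a function of the two configurations, with initial value $\Phi_0$. Suppose that the first step always raises $\Phi$ by at most $\mu$ times its cost, and that the second always lowers $\Phi$ by at least its cost. Summing over the requests gives
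\begin{equation}\label{eq:sum}
\alg\le\mu\cdot(\text{cost of the reference algorithm})+\Phi_0 .
\end{equation}

We also use \emph{uncrossing}: if $s$ is sorted, then sorting $x$ does not increase $\sum_i|s_i-x_i|$. This follows by removing inversions one at a time, since $|u-v|+|u'-v'|\le|u-v'|+|u'-v|$ for $u\le u'$ and $v\le v'$. In particular, some optimal solution keeps its servers sorted.

\paragraph{Organization of the paper}
Section~\ref{sec:move} proves the main lemma. Section~\ref{sec:upper} derives the two cost bounds from it, and Section~\ref{sec:force} constructs forces.

\section{Analysis of a Single Move}\label{sec:move}

Fix $\theta\ge0$ and weights $w_0,\dots,w_{k-1}$ such that
\begin{equation}\label{eq:weights}
w_0=1\qquad\text{and}\qquad w_m\ge\theta\,w_{m-1}\quad\text{for }1\le m<k .
\end{equation}
The pair of servers $s_i,s_j$ gets the weight $w_{|i-j|}$. For sorted $s$ and arbitrary $x\in\mathbb{R}^k$, define
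\begin{equation}\label{eq:phi}
\Phi=\underbrace{\sum_{i=1}^k W_i\,|s_i-x_i|}_{\Psi}
+\underbrace{\sum_{i<j}w_{j-i}\,(s_j-s_i)}_{\Theta},
\qquad\text{where}\quad W_i=\sum_{j=1}^k w_{|i-j|}.
\end{equation}
Then $\Phi\ge0$, and $\Phi_0$ is the value of $\Theta$ at the initial configuration. With all weights equal to $1$, this is the potential of Coppersmith et al.~\cite{CDRS} used in the classical analysis of \dc~\cite{CKPV}.

Consider a request $r$ that \ldc does not occupy. Call an active server $s_i$ a \emph{leader} if $r$ lies in the closed interval between $s_i$ and $x_i$, and the other active server, if there is one, is at most $\theta$ times as fast as $s_i$.

\begin{lemma}\label{lem:move}
If there is a leader, then the move of \ldc satisfies $\Delta\alg+\Delta\Phi\le0$.
\end{lemma}

\begin{proof}
Let $L_j=w_1+\dots+w_{j-1}$ and $R_j=w_1+\dots+w_{k-j}$ be the total weights from $s_j$ to the servers on its left and on its right. Then
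\[
W_j=1+L_j+R_j\qquad\text{and}\qquad\Theta=\sum_{j=1}^k(L_j-R_j)\,s_j .
\]
Reflecting the line and reversing the indices preserves $\Phi$. So we may assume that the leader $s_i$ lies to the left of $r$. It moves right by some distance $a$ and does not pass $x_i$. Its contribution to $\Delta\alg+\Delta\Psi+\Delta\Theta$ is therefore
\[
a-aW_i+a(L_i-R_i)=-2aR_i .
\]
If $i=k$, nothing else moves and we are done. Otherwise $s_{i+1}$ moves left by some $b\le\theta a$ and contributes at most
\[
b+bW_{i+1}-b(L_{i+1}-R_{i+1})=2b\,(1+R_{i+1}).
\]
The sum of the two contributions is at most $0$, because \eqref{eq:weights} gives
\[
\theta\,(1+R_{i+1})=\theta\,(w_0+\dots+w_{k-i-1})\le w_1+\dots+w_{k-i}=R_i .\qedhere
\]
\end{proof}

\section{The Upper Bound for $k$ Servers}\label{sec:upper}

For each of the two bounds we choose weights, bound their row sums $W_i$, and name a leader. We begin with the comparison to \ftp. Here the row sums are all equal, which lets us renumber the reference servers freely.

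\begin{lemma}\label{lem:cons}
For $\lambda\in[0,1]$ we have $\alg\le\alpha(k)\cdot\ftp+c$, where $c$ is determined by $\lambda$ and the initial configuration.
\end{lemma}

\begin{proof}
Take $\theta=\lambda$ and $w_m=\lambda^{\min\{m,k-m\}}$, with $0^0=1$. The exponent grows by at most one at each step, so \eqref{eq:weights} holds. Since $w_m=w_{k-m}$ for $1\le m<k$, every $W_i$ equals $w_0+\dots+w_{k-1}=\alpha(k)$. Hence $\Psi=\alpha(k)\sum_i|s_i-x_i|$.

Let $x$ be the sorted configuration of \ftp when $r$ arrives with prediction $p$. First \ftp moves $x_p$ to $r$, which raises $\Phi$ by at most $\alpha(k)\cdot\Delta\ftp$. We postpone its renumbering.

If \ldc occupies $r$, it does not move. Otherwise assume by symmetry that $s_p<r$, and let $i\ge p$ be the largest index with $s_i<r$. If $i>p$, exchange the entries $x_p=r$ and $x_i$. This does not raise $\Psi$, since $s_p\le s_i$ and the triangle inequality give
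\[
|s_p-x_i|+(r-s_i)\le(r-s_p)+|s_i-x_i| .
\]
Now $x_i=r$. Moreover, either $s_i$ is the only active server, or $s_i$ and $s_{i+1}$ have speeds $1$ and $\lambda$. So $s_i$ is a leader, and by Lemma~\ref{lem:move} the move of \ldc lowers $\Phi$ by at least its cost.

Finally, in either case, sort $x$. This restores the numbering of \ftp and, by uncrossing, does not raise $\Psi$. The claim follows from \eqref{eq:sum}.
\end{proof}

Against an optimal solution the leader may be the slower server, so we replace $\lambda$ by $1/\lambda$.

\begin{lemma}\label{lem:rob}
For $\lambda\in(0,1]$ we have $\alg\le\beta(k)\cdot\opt+c$, where $c$ is determined by $\lambda$ and the initial configuration.
\end{lemma}

\begin{proof}
Take $\theta=1/\lambda$ and $w_m=\lambda^{-m}$, so that \eqref{eq:weights} holds with equality. The weights are nondecreasing, hence
\[
W_i=(w_0+\dots+w_{k-i})+(w_1+\dots+w_{i-1})\le w_0+\dots+w_{k-1}=\beta(k).
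\]
Let $x$ follow an optimal solution that keeps its servers sorted. Its move raises $\Phi$ by at most $\beta(k)\cdot\Delta\opt$, and afterwards $x_j=r$ for some $j$.

If \ldc occupies $r$, it does not move. If $r<s_1$, then $x_1\le r$, and if $r>s_k$, then $x_k\ge r$. If $s_i<r<s_{i+1}$, then $x_i\ge r$ when $j\le i$, and $x_{i+1}\le r$ when $j>i$. So $r$ lies between some active server and the reference server of the same index. This active server is a leader, because each of the speeds $1$ and $\lambda$ is at most $\theta$ times the other. The claim follows from Lemma~\ref{lem:move} and \eqref{eq:sum}.
\end{proof}

\section{The Memory Constraint}\label{sec:force}

By definition, \ldc looks only at the current positions, request and prediction. It remains to construct forces.

\begin{lemma}\label{lem:force}
Let $\lambda\in[0,1]$ and $q_1<\dots<q_k$. From any configuration, some finite sequence of requests to these points brings \ldc to $(q_1,\dots,q_k)$, where each request $q_i$ carries the prediction $i$.
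\end{lemma}

\begin{proof}
Choose $\delta>0$ with $q_{j+1}-q_j\ge\delta$ for all $j<k$. As long as $s_i<q_i$ for some $i$, request $q_i$ for the largest such $i$. Then $i=k$ or $s_{i+1}\ge q_{i+1}\ge q_i+\delta$. So $s_1,\dots,s_{i-1}$ stay in place, and $s_i$, which is at least as fast as $s_{i+1}$, reaches $q_i$ or gets closer to it by at least $\delta$. Thus the vector of nonnegative integers
\[
\bigl(\lceil\max\{q_j-s_j,0\}/\delta\rceil\bigr)_{j=1}^k
\]
decreases lexicographically. After finitely many requests, $s_j\ge q_j$ for all $j$.

Next, as long as $s_i>q_i$ for some $i$, request $q_i$ for the smallest such $i$. By symmetry this ends with $s_j\le q_j$ for all $j$. It also preserves the inequalities $s_j\ge q_j$, since only $s_i$ moves left and it does not pass $q_i$.
\end{proof}

For $\lambda>0$ the same procedure works whatever predictions accompany the requests: use $\lambda\delta$ in place of $\delta$ as the bound on the progress of $s_i$.

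\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:force}, \ldc is memory-constrained. Since $\ftp=\opt+\eta$, Lemma~\ref{lem:cons} gives the first term of the minimum. For $\lambda>0$, Lemma~\ref{lem:rob} gives the second, and we take the larger of the two additive constants. Both constants vanish if all servers start at one point.
\end{proof}

\section{Conclusion}

The consistency and the robustness of \ldc have a common source. One active server moves towards its reference server, the other is at most $\theta$ times as fast, and the resulting ratio is the largest row sum of weights satisfying \eqref{eq:weights}. The proof of Lemma~\ref{lem:rob} never refers to the predictions. It therefore applies to every variant of \dc whose speed ratio stays in $[\lambda,1/\lambda]$, even if this ratio changes from request to request. Our argument relies on the order of the servers along the line, and it does not address the extension to trees suggested in~\cite{LMS}.

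\end{document}
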